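# Can $\mathcal{AC}^0[2]$ learn itself?

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit class is *self-learnable*, in the sense of Oliveira and Santhanam [OS18], if quasi-polynomial size oracle circuits from the class can learn the class with membership queries. We ask whether $\mathcal{AC}^0[2]$ is self-learnable, and what a circuit must be able to compute in order to learn $\mathcal{AC}^0[2]$.

**Query complexity.** We prove *unconditionally* that a quasi-polynomial size $\mathcal{AC}^0[2]$ learner, of any constant depth, needs $2^{(\log s)^{h-o(1)}}$ queries to learn circuits of depth $2h$ and size $s$. Hence $\mathcal{AC}^0[2]$ does not learn itself in polynomial size, or within any single quasi-polynomial bound.

**Inversion.** We show that self-learning with *any* quasi-polynomial bound, even for targets of depth four, would give quasi-polynomial size $\mathsf{MAJ}\circ\mathsf{XOR}\circ\mathsf{AND}$ circuits for inversion in $\mathbb F_{2^n}$. To prove this, we construct polynomial-size depth-four circuits whose entire truth tables are pseudorandom for $\mathcal{AC}^0[2]$, assuming only a worst-case lower bound for inversion. Under that assumption there are also no $\mathcal{AC}^0[2]$-natural proofs against $\mathcal{AC}^0[2]$. We do not prove the lower bound for inversion, so self-learnability in full generality is refuted only conditionally.

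## Contents

1. Introduction
2. Preliminaries
3. Unconditional lower bounds for shallow learners
4. Pseudorandom functions of depth four
5. Consequences for learning and natural proofs

## 1 Introduction

### 1.1 Context and Motivation

A learning algorithm is usually more complex than the functions it learns. Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16] learn $\mathcal{AC}^0[2]$ in quasi-polynomial time, under the uniform distribution and with membership queries. Their hypotheses compute ranks of large matrices and take large majority votes. Neither operation is available in $\mathcal{AC}^0[2]$.

Oliveira and Santhanam [OS18] identified a reason to care about this gap. They call a class *self-learnable* if the learner and its hypothesis are quasi-polynomial size circuits from the same class. They show that a pseudorandom generator for the class derandomizes such a learner, and that deterministic learners yield approximate canonizers.

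Generators for $\mathcal{AC}^0[2]$ with polylogarithmic seed length were recently obtained by Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [CHL+26]. A uniform self-learner is therefore the only missing ingredient on this route to deterministic quasi-polynomial time learning and canonization of $\mathcal{AC}^0[2]$. The discussion of self-learning in [OS18] concentrates on $\mathcal{AC}^0$ and on classes with threshold gates. We consider the following question.

*Can $\mathcal{AC}^0[2]$ learn itself? What else would be computable in constant depth if it could?*

There are reasons to expect a positive answer. These circuits are approximated by low-degree polynomials, and a low-degree polynomial can be learned by interpolation, using only parity gates. Moreover, the usual cryptographic route to a negative answer is closed. By [CIKK16], no function family in $\mathcal{AC}^0[2]$ resists all quasi-polynomial time attacks. A negative answer needs a family that linear algebra breaks and $\mathcal{AC}^0[2]$ does not, although the attacker is larger and deeper than the circuits under attack.

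### 1.2 Self-learning and query complexity

With unlimited computation, $\mathrm{poly}(s)$ queries suffice to learn circuits of size $s$. Our first result shows that shallow learners are far from this bound.

**Theorem 1** (Unconditional query lower bound)**.** *Fix an integer $h\ge2$ and a constant $\gamma>0$. Every $\mathcal{AC}^0[2]$ learner of quasi-polynomial size and constant depth for $\mathcal{AC}^0[2]$ circuits of depth $2h$ and size $s$ makes more than $2^{(\log s)^{h-\gamma}}$ queries, for all large $s$.*

The bound does not weaken as the depth of the learner grows. Kharitonov [Kha93] proved lower bounds of this shape for general learners under a cryptographic assumption.

The proof shows that an entry of a product of random matrices, selected by the input bits, is a pseudorandom function for low-degree polynomials. It combines the correlation bound of [CHL+26] with the rank encoding of Ishai and Kushilevitz [IK00], which Degwekar, Vaikuntanathan and Vasudevan [DVV16] used in a similar way against $\mathcal{NC}^1$. The hybrid argument is that of [GGM86], and matrix products of this form appear in [BPR12].

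The same construction shows that $\mathcal{AC}^0[2]$-natural proofs cannot give lower bounds beyond $2^{O(m^{1/h}\log m)}$ for depth-$2h$ circuits on $m$ inputs (Corollary 10). The closest earlier result is due to Loff, Sherif, Talebanfard and Ugazio [LSTU26], who prove a barrier of this kind when neither the circuits nor the tests have parity gates. Pseudorandom functions against $\mathcal{AC}^0[2]$ are also constructed in [CHL+26], with parameters that depend on the adversary. For our purpose it is essential to evaluate the function in a depth that does not.

### 1.3 Self-learning and inversion

Theorem 1 leaves room for a learner whose quasi-polynomial exponent grows with the depth of the target. Our main result shows that such a learner would also invert elements of finite fields.

Let $\mathsf{Inv}(n)$ be the least $t$ with the following property. For every $\mathbb F_2$-linear map $\lambda\colon\mathbb F_{2^n}\to\mathbb F_2$, there is a list of at most $2^t$ polynomials of degree at most $t$ in the $n$ bits of $z$ whose majority equals $\lambda(1/z)$ for every $z\ne0$. This quantity does not depend on the choice of basis.

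**Theorem 2** (Self-learning implies shallow inversion)**.** *If depth-four $\mathcal{AC}^0[2]$ circuits have an $\mathcal{AC}^0[2]$ learner of quasi-polynomial size, then $\mathsf{Inv}(n)\le(\log n)^{O(1)}$. In particular, each bit of the inverse of a nonzero element of $\mathbb F_{2^n}$ then has $\mathsf{MAJ}\circ\mathsf{XOR}\circ\mathsf{AND}$ circuits of quasi-polynomial size.*

We conjecture that $\mathsf{Inv}(n)\ge n^{\Omega(1)}$. Inversion has small correlation with polynomials of degree sufficiently below $\log n$ [Car08], and the related problem of extracting cube roots is hard for $\mathcal{AC}^0[2]$ [Kop11]. We cannot prove the conjecture, and we describe one obstacle in Section 5.

Theorem 2 follows from a construction whose security reduction is unconditional.

**Theorem 3** (Pseudorandom functions of depth four)**.** *There is an absolute constant $C$ for which the following holds. For all $m,n\ge2$ there is a random function $\boldsymbol f\colon\{0,1\}^m\to\{0,1\}$ such that:*

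- *Every outcome of $\boldsymbol f$ has an $\mathsf{XOR}\circ\mathsf{AND}\circ\mathsf{OR}\circ\mathsf{XOR}$ circuit of size at most $(mn)^C$.*
- *If a polynomial of degree $\Delta\ge1$ distinguishes the truth table of $\boldsymbol f$ from uniform with advantage $\eta>0$, then*
$$\mathsf{Inv}(n)\le C\big(\Delta\log(mn)+m+\log(1/\eta)\big).$$

**Corollary 4.** *Suppose that $\mathsf{Inv}(n)\ge n^{\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then:*

1. *For every $d$ there is $\gamma>0$ such that depth-four circuits of size $s$ have no $\mathcal{AC}^0[2]$ learner of depth $d$ and size $2^{s^\gamma}$.*
2. *No $\mathcal{AC}^0[2]$-natural property is useful against polynomial-size depth-four $\mathcal{AC}^0[2]$ circuits.*

The proof of Theorem 3 has three steps.

First, a test with parity gates can pass between the values of a function and its coefficients, so we make the coefficients pseudorandom. We do this one degree at a time. We write $\boldsymbol f=\sum_k\boldsymbol f_k$ and require only the *leading* coefficients of $\boldsymbol f_k$ to be pseudorandom, since earlier summands mask the others.

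Second, we show that the trace of a random multiple of a random value of a suitable polynomial map is pseudorandom if inversion is hard. The reduction evaluates a difference quotient of the map. This quotient is a polynomial, so it can be computed without dividing.

Third, we realize these leading coefficients in constant depth. The obvious realization is a long product of field elements, which $\mathcal{AC}^0[2]$ cannot compute. We write each factor as a matrix and change it by terms of lower degree, until it has at most one nonzero entry on every input. The product then becomes a conjunction of local conditions.

Pseudorandom coefficient vectors are central to algebraic natural proofs [FSV17]. Our leading coefficients are a multivariate relative of the powering generator of [AGHP92], and the difference quotient is reminiscent of the reduction in [BB04]. Sums of conjunctions of increasing length occur in the candidate weak pseudorandom functions of [BCG+20].

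| Source | Circuits computing the function | Tests | Assumption |
|---|---|---|---|
| [RR97] | $\mathcal{AC}^0[2]$, fixed depth, size $\mathrm{poly}(m)$ | $\mathcal{AC}^0$ | none |
| [LSTU26] | $\mathcal{AC}^0$, depth $d$, size $2^{m^{7/(d-5)}}$ | $\mathcal{AC}^0$ | none |
| Lemma 9 | $\mathcal{AC}^0[2]$, even depth $d$, size $2^{O(m^{2/d}\log m)}$ | $\mathcal{AC}^0[2]$ | none |
| Theorem 3 | $\mathcal{AC}^0[2]$, depth 4, size $\mathrm{poly}(m)$ | $\mathcal{AC}^0[2]$ | $\mathsf{Inv}(n)\ge n^{\Omega(1)}$ |

Table 1: Functions on $m$ bits whose truth tables fool tests of size $2^{O(m)}$ and arbitrary constant depth. Implied constants in the size may depend on the test, but the depth of the function does not.

## 2 Preliminaries

Logarithms are in base two. We treat only the modulus two.

### 2.1 Circuits, polynomials and pseudorandomness

An $\mathcal{AC}^0[2]$ circuit has unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{XOR}$ gates. Size is the number of gates, and negations are free.

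A function from $\mathbb F_2^m$ to a field of characteristic two has a unique multilinear representation, which defines its *degree*. If $f$ has degree at most $k$, then $[f]_k$ is the vector of coefficients of the monomials $x^S=\prod_{a\in S}x_a$ with $|S|=k$.

The *advantage* of a test $\Phi$ between two random strings is the absolute difference of its acceptance probabilities. A random string is *$(\Delta,\eta)$-pseudorandom* if every $\mathbb F_2$-polynomial of degree at most $\Delta$ has advantage at most $\eta$ between it and a uniform string. We identify a function with its truth table. We need two known results.

**Theorem 5** ([Raz87, Smo87])**.** *For every $\mathcal{AC}^0[2]$ circuit of size $S$ and depth $d$, and every $\eta\in(0,1/2)$, there is a random polynomial of degree at most $\lceil\log(S/\eta)\rceil^d$ that agrees with the circuit on each fixed input with probability at least $1-\eta$.*

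**Theorem 6** ([CHL+26, Theorem 1])**.** *Let $\ell$ be odd, and let $M$ be the XOR of $k$ majorities on disjoint blocks of $\ell$ bits. Every $\mathbb F_2$-polynomial $P$ of degree at most $\Delta$ satisfies $|\mathbb E_z(-1)^{P(z)+M(z)}|\le(4\Delta/\sqrt\ell)^k$.*

An *$\mathcal{AC}^0[2]$-natural property* [RR97] is a sequence of sets of $m$-variable functions, of density $2^{-O(m)}$, recognized from truth tables by $\mathcal{AC}^0[2]$ circuits of constant depth and size $2^{m^{O(1)}}$. It is *useful* against a given size and depth if, for infinitely many $m$, it contains no function with such circuits. Usefulness against polynomial size means usefulness against size $m^c$ for every $c$.

Suppose that such a property avoids the support of a random function. Apply Theorem 5 with error one quarter of its density. Averaging gives a polynomial of degree $m^{O(1)}$ that distinguishes the random function from uniform with advantage $2^{-O(m)}$.

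### 2.2 Learning

We use the circuit model of [OS18], and our results hold without any uniformity condition. The target is a circuit of size $s$ on $s$ variables.

An *$\mathcal{AC}^0[2]$ learner* has two parts. An oracle circuit receives random bits, queries the target, and outputs a description of a hypothesis. An oracle-free circuit receives this description and a point $x$, and evaluates the hypothesis at $x$. Size and depth refer to the two parts together. The number of queries is the number of oracle gates, and queries may be adaptive.

For every target in the class, with probability at least $9/10$ the hypothesis must be correct on at least a $9/10$ fraction of the inputs.

### 2.3 Finite fields

We regard a finite field of characteristic two as a vector space over $\mathbb F_2$. Squaring is linear, so the degree of $z\mapsto z^j$ is at most the number of ones in the binary expansion of $j$. We say *total degree* when we mean the ordinary degree of a formal polynomial.

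Every $\mathbb F_2$-linear functional on such a field has the form $z\mapsto\mathrm{Tr}(bz)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Traces and other linear functionals are applied to vectors coordinatewise.

## 3 Unconditional lower bounds for shallow learners

### 3.1 From learners to polynomials

**Lemma 7** (Learners give low-degree tests)**.** *Suppose that a class of functions on $s$ variables has an $\mathcal{AC}^0[2]$ learner of size $S$ and depth $d$ making $t$ queries. Let $m\le s$ satisfy $2^m\ge100t$. Let $\boldsymbol f$ be a random function of the first $m$ variables that always lies in the class. Then a polynomial of degree $(m+\log S)^{O(d)}$ distinguishes $\boldsymbol f$ from a uniform function on $m$ variables with advantage at least $1/5$.*

*Proof.* Given a truth table $f$, run the learner, answering each query according to its first $m$ bits. Choose a uniform $x$, and accept if the hypothesis agrees with $f$ at $x$.

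This test accepts $\boldsymbol f$ with probability at least $0.81$. Now let $f$ be uniform. The queries do not depend on $x$, so the $m$-bit prefix of $x$ is queried with probability at most $1/100$. When it is not queried, its label is uniform and independent of the prediction. The test therefore accepts with probability at most $0.51$.

Fix the random bits and $x$. An oracle gate is an OR, over $a\in\{0,1\}^m$, of the conjunction of $f(a)$ and the condition that the query starts with $a$. The test is thus a circuit of size $O(S2^m)$ and depth $O(d)$ in the truth table. Theorem 5 with error $1/20$ leaves a gap of at least $1/5$. By averaging, some fixed polynomial achieves this gap. □

### 3.2 Pseudorandom matrix products

For an integer $\Delta\ge1$, put $\ell=64\Delta^2+1$ and $R=2(\ell+1)(\Delta\ell+1)=O(\Delta^5)$.

**Lemma 8.** *Let $N\ge1$, and let $A\in\mathbb F_2^{2R\times R}$ and $W\in\mathbb F_2^{R\times N}$ be uniform and independent. Then $AW$ is $(\Delta,4R2^{-\Delta})$-pseudorandom.*

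*Proof.* Let $X_r$ be the product of independent uniform $2R\times r$ and $r\times N$ matrices. We show that the advantage of a degree-$\Delta$ polynomial $\Phi$ between $X_r$ and $X_{r+1}$ is at most $2^{-\Delta}$ whenever $r\ge R$.

Let $M(z)$ be the XOR of $\Delta$ majorities on $\ell$ bits. It is balanced. It has a branching program with $V\le R$ vertices, which stores the count in the current block and the parity of the completed blocks. Order the vertices topologically, with the source first and the accepting vertex last. Let $G(z)$ be the adjacency matrix, whose entries are affine in $z$.

As in [IK00], delete the first column and the last row of $I+G(z)$. The resulting matrix contains a unitriangular submatrix of order $V-2$. Its determinant is the $(1,V)$ entry of $(I+G(z))^{-1}$, which counts accepting paths and so equals $M(z)$. Padding with an identity block gives a matrix $Z(z)$ of order $r+1$, with affine entries and rank $r+M(z)$.

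For uniform $A'$ and $W'$ of the appropriate dimensions, $A'Z(z)W'$ is distributed as $X_{r+M(z)}$. The advantage in question therefore equals
$$\left|\mathbb E_{A',W'}\,\mathbb E_z(-1)^{\Phi(A'Z(z)W')+M(z)}\right|.$$
For fixed $A'$ and $W'$, the polynomial $\Phi(A'Z(z)W')$ has degree at most $\Delta$ in $z$. Theorem 6 bounds the expression by $2^{-\Delta}$.

Finally, a uniform $2R\times4R$ matrix has full row rank except with probability at most $2^{-2R}$. So $X_{4R}$ is within that statistical distance of uniform. The total advantage is at most $3R2^{-\Delta}+2^{-2R}\le4R2^{-\Delta}$. □

**Lemma 9** (An unconditional generator)**.** *Fix $h\ge1$. For $\Delta\ge m\ge2$ there is a $(\Delta,4mR2^{-\Delta})$-pseudorandom function on $m$ variables, all of whose outcomes have $\mathcal{AC}^0[2]$ circuits of depth $2h$ and size $2^{O(m^{1/h}\log\Delta)}$.*

*Proof.* Choose independent uniform matrices $A_{j,b}\in\mathbb F_2^{R\times R}$ for $j\in[m]$ and $b\in\{0,1\}$. For $0\le j\le m$, choose independent uniform vectors $v_\sigma\in\mathbb F_2^R$ for $\sigma\in\{0,1\}^j$, and put
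$$\boldsymbol g_j(x)=e_1^{T}A_{m,x_m}\cdots A_{j+1,x_{j+1}}v_{x_1\cdots x_j}.$$
Our function is $\boldsymbol g_0$, and $\boldsymbol g_m$ is uniform.

Let $A$ be $A_{j+1,0}$ stacked on $A_{j+1,1}$, and let $W$ have columns $v_\sigma$ for $\sigma\in\{0,1\}^j$. Once the later matrices are fixed, $\boldsymbol g_j$ is a linear image of $AW$. The same linear image of a uniform matrix is distributed as $\boldsymbol g_{j+1}$. Applying Lemma 8 to each of the $m$ steps proves pseudorandomness.

For the circuit, replace $A_{1,b}$ by a matrix whose first column is $A_{1,b}v_\emptyset$. Then $\boldsymbol g_0(x)$ is an entry of a product of $m$ matrices whose entries are literals or constants. Put $L=\lceil m^{1/h}\rceil$, pad with identity matrices, and multiply along an $L$-ary tree of height $h$. Each entry at each node is an XOR of $R^{L-1}$ ANDs. This gives depth $2h$ and size $O(L^hR^{L+1})$. □

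### 3.3 The lower bounds

*Proof of Theorem 1.* We may assume $\gamma<1$. Suppose that the learner makes at most $2^{(\log s)^{h-\gamma}}$ queries for some large $s$. Put $m=\lceil(\log s)^{h-\gamma/2}\rceil$. The degree in Lemma 7 is at most some $\Delta=(\log s)^{O(1)}$, which we take to be at least $m$.

The function of Lemma 9 then has circuits of depth $2h$ and size
$$2^{O((\log s)^{1-\gamma/(2h)}\log\log s)}\le s.$$
It is $(\Delta,o(1))$-pseudorandom, contradicting Lemma 7. □

**Corollary 10.** *For every $\mathcal{AC}^0[2]$-natural property and every $h\ge1$, there is a constant $c$ such that the property is not useful against $\mathcal{AC}^0[2]$ circuits of depth $2h$ and size $2^{cm^{1/h}\log m}$.*

*Proof.* Apply Lemma 9 with $\Delta$ a sufficiently large power of $m$. By the observation at the end of Section 2.1, the property meets the support of this function for all large $m$. □

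## 4 Pseudorandom functions of depth four

In this section we prove Theorem 3. Fix $m,n\ge2$, and set
$$w=10\max\{4,\lceil\log(mn)\rceil\},\qquad r=9w/10,\qquad q=2^w.$$
Then $q=(mn)^{O(1)}$ and
$$mn2^r\le q.\tag{1}$$
Let $\mathbb L=\mathbb F_{q^n}$. This field contains both $\mathbb F_q$ and $\mathbb F_{2^n}$. Write $\mathrm{Tr}$ and $\mathrm{tr}$ for the traces to $\mathbb F_2$ from $\mathbb L$ and from $\mathbb F_q$, respectively. Define
$$\rho(\Delta)=\max_{\deg P\le\Delta}\left|\mathbb E_{y\in\mathbb L,\,z\in\mathbb L^*}(-1)^{P(y,z)+\mathrm{Tr}(y/z)}\right|,$$
where $P$ ranges over functions from $\mathbb L^2$ to $\mathbb F_2$.

### 4.1 The leading coefficients

Fix $0\le k\le m$, and put $N=\binom mk$. Write $k=Br+r_0$ with $0\le r_0<r$, and let $r_1=\dots=r_B=r$. Introduce $p=(B+1)m$ variables $c_{j,a}$, for $0\le j\le B$ and $a\in[m]$. Form the $k\times m$ matrix with rows
$$\big(c_{j,1}^{2^i},\dots,c_{j,m}^{2^i}\big),\qquad 0\le j\le B,\quad 0\le i<r_j.$$
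Let $\Theta(c)$ be the vector of its $N$ maximal minors. These are polynomials over $\mathbb F_2$ of total degree less than $m2^r$. For $k=0$, the only minor is $1$.

**Lemma 11.** *The vectors $\mathrm{tr}(b\,\Theta(u))$, for $b\in\mathbb F_q$ and $u\in\mathbb F_q^p$, span $\mathbb F_2^N$.*

*Proof.* The minor on a column set $S$ is the sum of the monomials $\prod_{a\in S}c_{j(a),a}^{2^{i(a)}}$, over all bijections $a\mapsto(j(a),i(a))$ from $S$ to the rows. Such a monomial determines both $S$ and the bijection.

Hence $\lambda\cdot\Theta$ is a nonzero polynomial for every nonzero $\lambda\in\mathbb F_2^N$. Its total degree is less than $q$, so it is nonzero at some $u\in\mathbb F_q^p$. For a suitable $b$ we get $\lambda\cdot\mathrm{tr}(b\,\Theta(u))=1$. □

The leading coefficients of our $k$-th summand will be
$$\boldsymbol V_k=\mathrm{Tr}(\beta\,\Theta(\alpha))\in\mathbb F_2^N,$$
where $\alpha\in\mathbb L^p$ and $\beta\in\mathbb L$ are uniform and independent.

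**Lemma 12** (Pseudorandomness from division)**.** *The vector $\boldsymbol V_k$ is $\big(\Delta,\,Nq\,\rho((w+1)\Delta)\big)$-pseudorandom.*

*Proof.* By Lemma 11, we can choose $u_1,\dots,u_N\in\mathbb F_q^p$ so that $\sum_i\mathrm{tr}(b_i\Theta(u_i))$ is uniform when the $b_i\in\mathbb F_q$ are uniform and independent. Add these summands to $\boldsymbol V_k$ one at a time. Translating the input of a test preserves its degree. So it suffices to bound by $q\rho((w+1)\Delta)$ the advantage of any degree-$\Delta$ test $\Phi$ between
$$\boldsymbol V_k\qquad\text{and}\qquad\boldsymbol V_k+\mathrm{tr}(b\,\Theta(u)),\tag{2}$$
where $u\in\mathbb F_q^p$ is fixed and $b\in\mathbb F_q$ is uniform.

For $v\in\mathbb L^p$, define
$$H_v(Z)=\frac{\Theta(u+Zv)-\Theta(u)}{Z}.$$
This is a vector of polynomials in $\mathbb L[Z]$ of total degree less than $2^w$. For fixed $v$ and $b$, the map
$$T_{v,b}(y,z)=\mathrm{Tr}(yH_v(z))+\mathrm{tr}(b\,\Theta(u))$$
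therefore has degree at most $w+1$ in the bits of $(y,z)$.

Choose $v\in\mathbb L^p$, $y\in\mathbb L$ and $z\in\mathbb L^*$ uniformly. Then $\alpha=u+zv$ and $\beta=y/z$ are uniform and independent. Let $\tau$ be the trace of $\beta$ from $\mathbb L$ to $\mathbb F_q$. Since $\Theta(u)$ has entries in $\mathbb F_q$,
$$T_{v,b}(y,z)=\mathrm{Tr}(\beta\,\Theta(\alpha))+\mathrm{tr}\big((b+\tau)\Theta(u)\big).$$
Setting $b=\tau$ gives the first distribution in (2). Choosing $b$ uniformly and independently gives the second.

Put $\psi(b)=(-1)^{\Phi(T_{v,b}(y,z))}$. The sum $\sum_{a\in\mathbb F_q}(-1)^{\mathrm{tr}(a(b+\tau))}$ equals $q$ when $b=\tau$ and vanishes otherwise. Also $\mathrm{tr}(a\tau)=\mathrm{Tr}(ay/z)$. Hence
$$\mathbb E\,\psi(\tau)-\mathbb E\,\psi(b)=\sum_{a\in\mathbb F_q^*}\mathbb E_{v,b}\Big[(-1)^{\mathrm{tr}(ab)}\;\mathbb E_{y,z}(-1)^{\Phi(T_{v,b}(y,z))+\mathrm{Tr}(ay/z)}\Big].$$
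After the linear substitution $y\mapsto y/a$, each inner expectation is at most $\rho((w+1)\Delta)$ in absolute value. There are $q-1$ terms, and the absolute value of the left side is twice the advantage. □

The average-case quantity $\rho$ is controlled by the worst-case complexity of inversion.

**Lemma 13** (Worst-case to average-case reduction)**.** *If $\rho(\Delta)\ge\delta>0$, then $\mathsf{Inv}(n)\le\Delta+O(\log(n/\delta))$.*

*Proof.* Take a polynomial $P$ of degree at most $\Delta$ that equals $\mathrm{Tr}(y/z)$ with probability at least $(1+\delta)/2$, adding $1$ to it if necessary. Given a linear functional $\lambda$ on $\mathbb F_{2^n}$, extend it to $\mathbb L$ and write it as $\lambda(\cdot)=\mathrm{Tr}(b\,\cdot)$. For uniform $a\in\mathbb L^*$ and $t\in\mathbb L$, put
$$P_{a,t}(z)=P\big(a(b+tz),\,az\big)+\mathrm{Tr}(t).$$
This has degree at most $\Delta$ in $z\in\mathbb F_{2^n}$.

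For each fixed $z\ne0$, the argument of $P$ is uniform in $\mathbb L\times\mathbb L^*$, and the quotient of its two entries is $b/z+t$. Thus $P_{a,t}(z)=\lambda(1/z)$ with probability at least $(1+\delta)/2$. By Hoeffding's inequality and a union bound, some list of $O(n/\delta^2)$ such polynomials has the correct majority for all $z\ne0$. □

### 4.2 Realizing the leading coefficients in constant depth

We chose $r$ close to $w$ for the sake of the next lemma.

**Lemma 14** (Disjoint supports)**.** *There are $w^2$ pairwise disjoint sets $I_{ij}\subseteq\mathbb F_2^w$, for $i,j\in[w]$, with the following property. For every $A\colon\mathbb F_2^w\to\mathbb F_2$ and every $(i,j)$, there is a function $\widetilde A$ supported on $I_{ij}$ such that $A-\widetilde A$ has degree less than $r$.*

*Proof.* Delete from $A$ all monomials of degree less than $r$. The result vanishes on points of weight less than $r$. It is thus supported on the Hamming ball of radius $w/10$ around the all-ones point. Translations preserve degree, so any ball of this radius can be used in its place.

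Choose centres greedily at pairwise distances greater than $w/5$. A ball of radius $w/5$ has at most $2^{H(1/5)w}\le2^{0.73w}$ points, where $H$ is the binary entropy function. We obtain at least $2^{0.27w}$ disjoint balls of radius $w/10$, and $2^{0.27w}\ge w^2$ for $w\ge40$. □

**Lemma 15** (From products to conjunctions)**.** *Let $c\in\mathbb F_q^p$, and let $\pi\colon\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear. There is a function $g\colon\mathbb F_2^m\to\mathbb F_2$ of degree at most $k$ with $[g]_k=\pi(\Theta(c))$ that is a CNF, with at most $mq^2$ clauses, in at most $(m+1)w$ parities of the input.*

*Proof.* For $0\le j\le B$, put $y_j=\sum_ac_{j,a}x_a\in\mathbb F_q$. The $w$ bits of $y_j$ are parities of $x$. Consider
$$F(x)=\prod_{j=0}^By_j^{2^{r_j}-1}=\prod_{j=0}^B\ \prod_{0\le i<r_j}\Big(\sum_ac_{j,a}^{2^i}x_a\Big).$$
This is a product of $k$ linear forms. For $|S|=k$, its coefficient at $x^S$ is the permanent of the corresponding submatrix. In characteristic two this is the determinant. So $\pi(F)$ has degree at most $k$ and $[\pi(F)]_k=\pi(\Theta(c))$. If $B=0$, then $\pi(F)$ depends on only $w$ parities, and we take $g=\pi(F)$.

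Suppose that $B\ge1$. Represent elements of $\mathbb F_q$ by row vectors in $\mathbb F_2^w$, and $\pi$ by a column vector. Let $\sigma(y)$ represent $y^{2^{r_0}-1}$, and let $A(y)$ be the matrix of multiplication by $y^{2^r-1}$. The entries of $\sigma$ have degree at most $r_0$, those of $A$ have degree at most $r$, and
$$\pi(F(x))=\sigma(y_0)A(y_1)\cdots A(y_B)\pi.$$

Use Lemma 14 to replace each entry $A_{ij}$ by a function $\widetilde A_{ij}$ supported on $I_{ij}$. Define
$$g(x)=\sigma(y_0)\widetilde A(y_1)\cdots\widetilde A(y_B)\pi.$$
Expand this product using $\widetilde A=A+(\widetilde A-A)$. Every term containing a factor $\widetilde A-A$ has degree less than $r_0+Br=k$. Hence $g$ has degree at most $k$ and the required leading coefficients.

The sets $I_{ij}$ are disjoint, so $\widetilde A(y)$ has at most one nonzero entry for each $y$. When this entry exists, denote its position by $(\mathrm{row}(y),\mathrm{col}(y))$. Then $g(x)=1$ exactly when all of the following hold:

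- each of $\widetilde A(y_1),\dots,\widetilde A(y_B)$ is nonzero;
- $\mathrm{col}(y_j)=\mathrm{row}(y_{j+1})$ for $1\le j<B$;
- $\sigma(y_0)_{\mathrm{row}(y_1)}=1$ and $\pi_{\mathrm{col}(y_B)}=1$.

These requirements can be grouped into $B\le m$ conditions, each on a pair $(y_{j-1},y_j)$. Each condition depends on $2w$ parities, so it has a CNF with at most $q^2$ clauses. □

Lemma 15 works over the small field $\mathbb F_q$, whereas $\boldsymbol V_k$ is defined over $\mathbb L$. Interpolation connects the two.

**Lemma 16** (Descent to the small field)**.** *For all $\alpha\in\mathbb L^p$ and $\beta\in\mathbb L$, there are points $c^\theta\in\mathbb F_q^p$ and $\mathbb F_2$-linear maps $\pi_\theta\colon\mathbb F_q\to\mathbb F_2$, indexed by $\theta\in\mathbb F_q$, such that*
$$\mathrm{Tr}(\beta\,\Theta(\alpha))=\sum_{\theta\in\mathbb F_q}\pi_\theta(\Theta(c^\theta)).$$

*Proof.* Write $\mathbb L=\mathbb F_q(\xi)$. Then $\alpha=a(\xi)$ for a vector $a(Z)$ of polynomials over $\mathbb F_q$ of total degree less than $n$. By (1), the entries of $\Theta(a(Z))$ have total degree less than $q$. Let $L_\theta$ be the Lagrange polynomials for the points of $\mathbb F_q$. Then
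$$\Theta(a(Z))=\sum_{\theta\in\mathbb F_q}L_\theta(Z)\,\Theta(a(\theta)).$$
Substitute $Z=\xi$, and take $c^\theta=a(\theta)$ and $\pi_\theta(t)=\mathrm{Tr}(\beta L_\theta(\xi)t)$. □

### 4.3 The generator

*Proof of Theorem 3.* Independently for each $0\le k\le m$, sample the pair $(\alpha,\beta)$ that defines $\boldsymbol V_k$. Apply Lemma 16, apply Lemma 15 to each of the $q$ resulting terms, and add the functions obtained. This gives independent random functions $\boldsymbol f_k$ with
$$\deg\boldsymbol f_k\le k,\qquad[\boldsymbol f_k]_k=\boldsymbol V_k.$$
Let $\boldsymbol f=\sum_{k=0}^m\boldsymbol f_k$. It is an XOR of $(m+1)q$ CNFs of parities, of total size $O(m^2q^3)=(mn)^{O(1)}$. This proves the first item.

For the second item, let $\boldsymbol U_k$ be an independent uniform polynomial of degree at most $k$, and let $\boldsymbol U_{-1}=0$. Define
$$\boldsymbol h_k=\boldsymbol U_k+\sum_{j>k}\boldsymbol f_j.$$
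Then $\boldsymbol h_{-1}=\boldsymbol f$, and $\boldsymbol h_m$ is a uniform function.

Adding a fixed polynomial of degree less than $k$ does not change the distribution of $\boldsymbol U_{k-1}$. Conditioning on $\boldsymbol f_k$, we see that $\boldsymbol h_{k-1}$ has the same distribution as
$$\boldsymbol U_{k-1}+\sum_{|S|=k}\boldsymbol V_k(S)\,x^S+\sum_{j>k}\boldsymbol f_j.$$
Replacing $\boldsymbol V_k$ here by a uniform vector gives the distribution of $\boldsymbol h_k$. Once $\boldsymbol U_{k-1}$ and the later summands are fixed, the truth table is an affine function of $\boldsymbol V_k$.

Lemma 12 therefore bounds the advantage of a degree-$\Delta$ test at this step by $\binom mkq\rho((w+1)\Delta)$. Summing over $k$ gives
$$\eta\le2^mq\,\rho((w+1)\Delta).$$
Apply Lemma 13 with degree $(w+1)\Delta$ and $\delta=\eta/(2^mq)$. Since $w=O(\log(mn))$, the claimed bound on $\mathsf{Inv}(n)$ follows. □

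## 5 Consequences for learning and natural proofs

We take the constant $C$ of Theorem 3 to be an integer.

*Proof of Theorem 2.* Suppose that the learner has size at most $2^{(\log s)^c}$. Given a large $n$, put $s=n^{2C}$ and $m=\lceil(\log n)^{c+1}\rceil$. The function of Theorem 3 has depth-four circuits of size at most $s$, and $2^m$ exceeds $100$ times the size of the learner.

Lemma 7 gives a test of degree $(\log n)^{O(1)}$ with advantage at least $1/5$. Theorem 3 then gives $\mathsf{Inv}(n)\le(\log n)^{O(1)}$. Writing each polynomial as a sum of monomials gives the stated circuits. □

*Proof of Corollary 4.* For the first item, put $s=n^{2C}$ and $m=\lceil s^\gamma\rceil+7$. If $\gamma$ is small and $n$ is large, then $m\le n$. A learner of depth $d$ and size $2^{s^\gamma}$ would give $\mathsf{Inv}(n)\le n^{O(\gamma d)}$, by Lemma 7 and Theorem 3. This is impossible once $\gamma$ is sufficiently small in terms of $\varepsilon$ and $d$.

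For the second item, fix a natural property. Whenever it avoids the support of a random function, it yields a test of degree at most $m^c$ and advantage at least $2^{-cm}$, where $c\ge1$ depends only on the property. Take $n=m^{c'}$ for an integer $c'>(c+1)/\varepsilon$. The circuits in Theorem 3 then have size polynomial in $m$. If the property avoided them for infinitely many $m$, we would have $\mathsf{Inv}(n)=O(m^c\log m)<n^\varepsilon$ for infinitely many $n$, a contradiction. □

**A remark on the remaining assumption.** The correlation bounds of [CHL+26] and [Li26] use the fact that multiplication by the hard function takes a large space of functions outside the span of its low-degree multiples. Inversion does not behave in this way.

To see this, let $K=\mathbb F_{2^n}$, and let $F$ be any $K$-linear space of functions from $K^*$ to $K$. Let $F'$ be the span of the products of members of $F$ with functions of degree at most $\Delta$. We claim that the map $f\mapsto f/z \bmod F'$ has rank less than $2^{n-\Delta}$ on $F$.

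Let $F_0$ be a complement of its kernel. Suppose that $\sum_{j=i}^{2^\Delta}z^jf_j=0$ for some $i\ge0$, with $f_j\in F_0$ and $f_i\ne0$. Dividing by $z^{i+1}$ shows that $f_i/z\in F'$, which is a contradiction. So the spaces $z^jF_0$, for $0\le j\le2^\Delta$, are independent, and the claim follows by counting dimensions.

A lower bound for $\mathsf{Inv}(n)$ thus appears to need a different idea. By Theorem 2, showing that $\mathsf{Inv}(n)$ is not polylogarithmic would prove unconditionally that $\mathcal{AC}^0[2]$ is not self-learnable. Our results do not address the question of [OS18] about $\mathcal{AC}^0$.
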